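# Temperature-Commuting Ensemble Distillation: A Max-Pool Characterization of Probability-Domain Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flouro and Chadwick [1] axiomatize operators that merge tempered teachers into one distillation target. We ask which operators give the same target whether temperature is applied before or after merging. The geometric pool does, but it can distort a probability on which all teachers agree by an unbounded factor.

Consider an operator that is continuous in total variation across finite vocabularies and commutes with a single change of temperature. We prove that its distortion is bounded if and only if it is a *max-pool*: every output has the form $\max_k c_kp_k$. No formula, locality, symmetry or monotonicity is assumed. The worst-case distortion is then an integer, equal to the number of teachers needed in the maximum, and distortion below 2 forces the operator to copy one fixed teacher. Under a polynomial continuity assumption, every operator that is not a max-pool has distortion at least a power of the vocabulary size. On a fixed vocabulary of $V$ tokens, commutation is compatible with the axioms of [1] only for $V=2$, and the least distortion of a weighted $K$-teacher family is exactly $\min(K,V-1)$.

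**Index Terms:** Knowledge Distillation, Temperature Scaling, Opinion Pooling, Axiomatic Characterization, Dictatorship

### Why This Characterization Is Needed

With one teacher, a target stored at one temperature determines the target at every other. A mixture of teachers loses this property, since softening the mixture differs from mixing the softened teachers. This paper determines what an ensemble must give up to recover it.

## I. Introduction

Knowledge distillation trains a student on tempered teacher probabilities [2]. The framework of [1] aggregates several teachers and constrains how temperature acts on each of them. It does not address how temperature acts on the aggregate.

We study the following question: *Which aggregation operators commute with temperature while respecting, even approximately, the probabilities on which their teachers agree?*

### A. Motivation: Two Competing Requirements

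1. *Order independence.* Multiplying all teacher temperatures by a common factor should have the same effect as tempering the target. The geometric pool has this property.
2. *Respect for agreement.* If every teacher gives a token probability $t$, the target should give it roughly $t$. The linear pool has this property. The safety guarantee of [1, Sec. IV-D] requires in particular that such a token not be amplified.

### B. Related Work

The closest precedents concern commutation with Bayesian updating. Under regularity conditions, this characterizes geometric pooling [3], and it conflicts with linear pooling unless one expert dictates [4]. Yang [5] extends the dictatorship theorem to general rules satisfying Pareto and monotonicity conditions. Those results use a whole family of updates and exact axioms. We use one temperature change and a unanimity condition that may fail by any constant factor. The two settings are not logically comparable.

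Rahaman and Thiery [6] show that the order of pooling and temperature scaling affects calibration. Mattei and Loureiro [7] and Verbii and Lee [8] note that geometric means of tempered copies of one distribution are again tempered copies. Narang et al. [9] observe that normalization can defeat attenuation in the geometric pool. Razafindralambo et al. [10] analyze normalized power means and show that orders above one, including the maximum, can lose probability where the experts agree.

Maxima also arise in possibility theory, where Dubois and Prade [11] derive them for eventwise aggregation of measures that are already maxitive. Our inputs are ordinary probabilities, and the output at one token may depend on all the others. We know of no earlier characterization of pooling operators by commutation with temperature.

### C. Approach

We append tokens of negligible total probability, chosen so that each original token becomes unanimous at some higher temperature. This determines the aggregate up to a bounded factor. Repeated sharpening then removes the factor. The last step adapts the tensor power trick; see [12, Ch. 9] for related characterizations of norms and means.

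### D. Contributions

1. A characterization of max-pools, with a polynomial distortion bound for other operators (Theorem IV.3).
2. Integrality of the distortion, and dictatorship below the sharp threshold 2 (Theorems V.2 and V.3).
3. A linear lower bound on sensitivity, of optimal order (Theorem V.4).
4. The exact compatibility threshold and least distortion on a fixed vocabulary (Theorems III.3 and III.4).

## II. Axiomatic Framework for Temperature-Commuting Aggregation

### A. Setup and Notation

**Definition II.1 (Profiles and Operators).** Fix $K\ge2$. A *vocabulary* is a finite set $\mathcal V\subset\mathbb N$ with at least two tokens. A *profile* $P=(p_1,\dots,p_K)$ consists of strictly positive distributions on one vocabulary. An *operator* $G$ assigns to every profile a strictly positive distribution $G(P)$ on the same vocabulary.

This includes Axioms 1 and 2 of [1]. Teacher weights, when fixed, are part of $G$, and the $p_k$ may already carry individual temperatures. We write
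$$\mu(P)=\min_{k,i}p_k(i),\qquad \|P-P'\|=\sum_k\|p_k-p_k'\|_1,$$
extending distributions by zero when vocabularies differ. For a positive array $X=(x_k(i))$, the notation $G(X)$ means that each $x_k$ is normalized first. The *row* of token $i$ is $(x_1(i),\dots,x_K(i))$.

Tempering at temperature $1/\beta$ is
$$p^{[\beta]}(i)=\frac{p(i)^\beta}{\sum_jp(j)^\beta},\qquad P^{[\beta]}=(p_1^{[\beta]},\dots,p_K^{[\beta]}).$$

**Definition II.2 (Distortion and Sensitivity).** Token $i$ is *unanimous* if $p_1(i)=\dots=p_K(i)=t$. Its *distortion* is
$$\max\{G(P)(i)/t,\ t/G(P)(i)\}.$$
Let $D(V)$ be the supremum over all unanimous tokens of profiles with at most $V$ tokens, and let $D^*=\sup_VD(V)$. Let $\Lambda(V)$ be the least Lipschitz constant of $G$ valid on each vocabulary of at most $V$ tokens.

**Definition II.3 (Max-Pools).** The operator $G$ is a *max-pool* if for each $P$ there is $c\in[0,\infty)^K$, depending on $P$, such that
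$$G(P)(i)=\max_kc_kp_k(i)\quad\text{for all }i.$$
The *width at $P$* is the least possible number of nonzero $c_k$. The *width* of $G$ is its largest width at any profile. A *dictatorship* is an operator with $G(P)=p_d$ for one fixed $d$ and all $P$.

### B. The Three Axioms

**Axiom T (Temperature Commutation).** For some positive $\tau\ne1$, every profile satisfies $G(P^{[\tau]})=G(P)^{[\tau]}$.

*Justification:* This is order independence for a single temperature change. Tempering is invertible, so the identity extends to every exponent in $\tau^{\mathbb Z}$. We therefore take $\tau>1$.

**Axiom C (Continuity Across Vocabularies).** If $\|P_r-P\|\to0$, then $\|G(P_r)-G(P)\|_1\to0$.

*Justification:* This extends the continuity axiom of [1] to the addition of tokens whose total probability tends to zero.

**Axiom U (Approximate Unanimity).** $D^*<\infty$.

*Justification:* A probability shared by all teachers should survive up to some constant factor.

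**Example II.4 (The Classical Pools).** Suppose $0<w_1<1$. The linear pool $\sum_kw_kp_k$ satisfies C and has $D^*=1$. The geometric pool, proportional to $\prod_kp_k^{w_k}$, satisfies T and C but has $D(3)=\infty$. To see this, take $p_1\propto(1,\varepsilon,\varepsilon)$ and all other teachers proportional to $(\varepsilon,1,\varepsilon)$, and let $\varepsilon\to0$.

## III. Existence and Impossibility Theorems

**Lemma III.1 (Range of a Max-Pool).** Let $q=\max_{k\in S}c_kp_k$ be a distribution on $V$ tokens. Then
$$\frac{\min_{k\in S}p_k(i)}{\min(|S|,V-1)}\le q(i)\le\max_{k\in S}p_k(i).$$

*Proof.* Summing $c_kp_k\le q$ over tokens gives $c_k\le1$, which proves the upper bound.

Put $t=\min_{k\in S}p_k(i)$, so that $c_k\le q(i)/t$ for $k\in S$. For each token other than $i$, choose a teacher attaining the maximum. The chosen teachers form a set $S'$ of size $r\le\min(|S|,V-1)$, and
$$1-q(i)\le\sum_{k\in S'}c_k(1-p_k(i))\le r\,q(i)\frac{1-t}{t}.$$
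Hence $q(i)\ge t/(t+r(1-t))\ge t/r$. ∎

Write $\hat p=p/\|p\|_\infty$. The *peak pool* of the first $m$ teachers is the normalization of $\max_{k\le m}\hat p_k$.

**Theorem III.2 (Existence).** For $1\le m\le K$, this peak pool satisfies T, C and U. It has width $m$ and $\Lambda(V)\le2(V+1)$.

*Proof.* Powers commute with maxima, which gives T. Lemma III.1 gives U.

Let $P'$ have at most $V$ tokens and let $P$ be any profile. Put $a_k=1/\|p_k\|_\infty$ and $a_k'=1/\|p_k'\|_\infty\le V$. Since $|a_k-a_k'|\le a_ka_k'\|p_k-p_k'\|_1$,
$$\|\hat p_k-\hat p_k'\|_1\le a_k(1+V)\|p_k-p_k'\|_1.$$
Let $f=\max_{k\le m}\hat p_k$, and define $f'$ likewise. Then $\|f\|_1\ge a_k$ for $k\le m$, so
$$\|G(P)-G(P')\|_1\le\frac{2\|f-f'\|_1}{\|f\|_1}\le2(V+1)\|P-P'\|.$$
This proves C and the bound on $\Lambda$.

Finally, take $m+1$ tokens. For $k\le m$, let $p_k$ be proportional to 2 at token $k$ and to 1 elsewhere, and let the other teachers copy $p_1$. The output is proportional to $(2,\dots,2,1)$. Its ratio between tokens $k$ and $m+1$ requires teacher $k$ or a copy, so the width is $m$. ∎

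For the rest of this section, fix a vocabulary of $V$ tokens. A *commuting family* consists of operators $G_w$ on this vocabulary, indexed by weights $w$ in the simplex, that are jointly continuous in $(P,w)$ and satisfy T with a common $\tau$.

Axiom 3 of [1] is *weight monotonicity*: if $p_k(i)>p_{k'}(i)$ and $w_{k'}>0$, then moving a sufficiently small weight from $k'$ to $k$ strictly increases $G_w(P)(i)$.

**Theorem III.3 (Compatibility Threshold).** A weight-monotone commuting family exists if and only if $V=2$.

*Proof.* For $V=2$ the geometric pool averages log-odds, so it is weight monotone.

Let $V\ge3$. Take $p_1\propto(2,1,1,\dots,1)$ and $p_2\propto(1,2,1,\dots,1)$, with any other teachers arbitrary. Let $q_s$ be the output at $w=(s,1-s,0,\dots,0)$.

The two teachers tie at every token $i\ge3$. A small perturbation of $p_1$ breaks the tie in either direction, making the output at $i$ increasing or decreasing in $s$, respectively. Letting the perturbation vanish shows that $q_s(i)$ is constant in $s$. The same argument for $P^{[\tau]}$ shows that $q_s(i)^\tau/\sum_jq_s(j)^\tau$ is constant.

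Consequently both $q_s(1)+q_s(2)$ and $q_s(1)^\tau+q_s(2)^\tau$ are constant. By strict convexity, $q_s(1)$ takes at most two values. Being continuous, it is constant, which contradicts weight monotonicity. ∎

In particular, the geometric pool violates Axiom 3 of [1] for $V\ge3$, although [1, Example II.3] lists it as conforming.

The *active distortion* of a family is defined as in Definition II.2, with the supremum also over $w$ and with agreement required only among teachers of positive weight.

**Theorem III.4 (Least Distortion).** The minimum active distortion of a commuting family is $m=\min(K,V-1)$.

*Proof.* For the upper bound, put $\rho=\min_{k,i}\hat p_k(i)$ and
$$G_w(P)\propto\max_k\rho^{\,1-w_k/\|w\|_\infty}\,\hat p_k.$$
This is a commuting family. The term of a zero-weight teacher is at most $\rho$, while that of a heaviest teacher is at least $\rho$. Zero-weight teachers can therefore be omitted, and Lemma III.1 applies.

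For the lower bound, assume finite active distortion. For $k\le m$, let $p_k$ be proportional to 2 at token $k$ and to 1 elsewhere. Consider weights supported on $\{1,\dots,m\}$. At exponent $\beta$, every active teacher gives each token $i\notin\operatorname{supp}w$ probability $1/(2^\beta+V-1)$.

Put $r=G_w(P)(i)/\|G_w(P)\|_\infty$. The tempered output at $i$ lies in $[r^\beta/V,r^\beta]$. Letting $\beta\to\infty$ in $\tau^{\mathbb Z}$ forces $r=1/2$. Thus every $w$ belongs, for some $k\in\operatorname{supp}w$, to the closed set
$$F_k=\{w:G_w(P)(k)=\|G_w(P)\|_\infty\}.$$
The Knaster–Kuratowski–Mazurkiewicz lemma [13] states that closed sets covering a simplex in this way have a common point. At that point the output is proportional to 2 on the first $m$ tokens and to 1 elsewhere. The distortion of token $V$ at exponent $\beta$ is then
$$\frac{m2^\beta+V-m}{2^\beta+V-1},$$
which tends to $m$. ∎

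## IV. Characterization of Max-Pools (Operator-Agnostic Formulation)

Throughout this section, $G$ is defined on all vocabularies and satisfies T and C.

A *$\delta$-extension* of a profile $P$ on $\mathcal V$ is a profile $P'$ on a larger vocabulary such that each $p_k'$ has conditional law $p_k$ on $\mathcal V$ and mass at most $\delta$ outside $\mathcal V$. Call $\delta\in(0,1]$ *admissible* for $P$ if every $\delta$-extension satisfies
$$\tfrac12\le G(P')(j)/G(P)(j)\le2\qquad(j\in\mathcal V).$$
Since $\|P'-P\|\le2K\delta$, Axiom C gives every profile an admissible $\delta$. The following quantitative version is needed only for Theorem IV.3(b).

**Assumption P (Polynomial Continuity).** For each vocabulary there is $\alpha\ge1$ such that $\mu(P)^\alpha$ is admissible for every profile $P$ on it.

### A. Planting Agreement at Higher Temperatures

Fix a profile $P$, enumerate its tokens as $j=1,\dots,n$, and let $\mu=\mu(P)$ and $\delta\in(0,1]$. Put
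$$L=K+n,\qquad \beta_\ell=\tau^{-\ell},\qquad A=\frac{2}{(\beta_{L-1}-\beta_L)^2},\qquad R=\frac{(16KL)^{1/\beta_L}}{\mu\delta}.$$
For $0\le\ell\le L$ define
$$N_\ell=\big\lceil R^{A(1-\beta_\ell^2)}\big\rceil,\qquad s_\ell=R^{-2A(1-\beta_\ell)},\qquad W_\ell=N_\ell s_\ell^{\beta_\ell}.$$
In particular $N_0=s_0=W_0=1$. For $\ell'\ne\ell$ we have $A(\beta_\ell-\beta_{\ell'})^2\ge2$, and
$$1-\beta_{\ell'}^2-2\beta_\ell(1-\beta_{\ell'})=(1-\beta_\ell)^2-(\beta_\ell-\beta_{\ell'})^2.$$
It follows that
$$N_{\ell'}s_{\ell'}^{\beta_\ell}\le2R^{-2}W_\ell\qquad(\ell'\ne\ell).\tag{1}$$
Thus a layer of $N_\ell$ tokens of size $s_\ell$ dominates the other layers at exponent $\beta_\ell$.

Let $v_k\in\mathbb R^K$ have entry 1 in position $k$ and $R^{-1}$ elsewhere. Let $u_k$ have entry 1 in position $k$ and $R^{-2}$ elsewhere. Define target vectors
$$y_k=v_k\quad(1\le k\le K),\qquad y_{K+j}=(p_1(j),\dots,p_K(j))\quad(1\le j\le n).$$
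All their entries $y_{\ell,k}$ lie in $[R^{-1},1]$.

Given $\theta\in[\frac12,1]^{L\times K}$, form an array $X$ as follows. Keep the rows of $P$. For each $1\le\ell\le L$ and $1\le k\le K$, append a block $B_{\ell,k}$ of $N_\ell$ new tokens, each with row
$$\theta_{\ell,k}^{1/\beta_\ell}\,s_\ell\,y_{\ell,k}\cdot\begin{cases}u_k,&\ell\le K,\\ v_k,&\ell>K.\end{cases}$$
*Layer $\ell$* is the union of $B_{\ell,1},\dots,B_{\ell,K}$.

**Lemma IV.1 (Planted Agreement).** After normalization, $X$ is a $\delta$-extension of $P$ with at most $R^{A+1}$ tokens. Moreover, $\theta$ can be chosen so that
$$\sum_ix_k(i)^{\beta_\ell}=W_\ell\,y_{\ell,k}^{\beta_\ell}\qquad(1\le\ell\le L,\ 1\le k\le K).\tag{2}$$

*Proof.* By (1) with $\ell=0$, the new entries of each teacher sum to at most $2KL/R^2\le\delta$. The number of tokens is at most $n+2KLR^A\le R^{A+1}$.

Divide the left side of (2) by the right side. The block $B_{\ell,k}$ contributes exactly $\theta_{\ell,k}$. The other contributions are bounded as follows.

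- Another block of layer $\ell$ contributes at most $R^{-\beta_\ell}$ if $\ell\le K$, and at most $(R\mu)^{-\beta_\ell}$ if $\ell>K$.
- A block of another layer, or one original token, contributes at most $2/R$, by (1) and $y_{\ell,k}\ge1/R$.

Each bound is at most $1/(8KL)$, and there are at most $KL+n\le2KL$ such terms. The quotient is therefore $\theta_{\ell,k}+E_{\ell,k}(\theta)$, where $E_{\ell,k}$ is continuous with values in $[0,\frac14]$. The map $\theta\mapsto(1-E_{\ell,k}(\theta))_{\ell,k}$ sends the cube $[\frac12,1]^{L\times K}$ into itself. By Brouwer's theorem it has a fixed point, and this point solves (2). ∎

### B. Approximation by a Maximum

Define the *defect*
$$\Delta(P)=\inf_{c\in(0,\infty)^K}\ \max_j\left|\log\frac{G(P)(j)}{\max_kc_kp_k(j)}\right|.$$

**Proposition IV.2 (Defect Bound).** If $\delta$ is admissible for $P$ and $D=D(R^{A+1})$, then
$$\Delta(P)\le\log2+\tau^L\log(2KD^2).$$

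*Proof.* Assume $D<\infty$. Take $X$ satisfying (2), and put $q=G(X)$ and $Z_\ell=\sum_iq(i)^{\beta_\ell}$.

Suppose token $i$ has row $r\,y_\ell$ for a scalar $r>0$. By (2), every teacher gives it probability $r^{\beta_\ell}/W_\ell$ at exponent $\beta_\ell$. By T, the output at that exponent is $q(i)^{\beta_\ell}/Z_\ell$. Hence
$$\frac1D\le\Big(\frac{q(i)}r\Big)^{\beta_\ell}\frac{W_\ell}{Z_\ell}\le D.\tag{3}$$

*Step 1: the coefficients.* For $k\le K$ set
$$c_k=(Z_k/W_k)^{1/\beta_k},\qquad I_k=\bigcup_{\ell>K}B_{\ell,k}.$$
Each $i\in I_k$ has row $x_k(i)\,y_k$. Thus (3) gives
$$\frac1D\le\Big(\frac{q(i)}{c_kx_k(i)}\Big)^{\beta}\le D\qquad(i\in I_k,\ 0<\beta\le\beta_k).\tag{4}$$

Now fix an original token $j$. Put $\ell=K+j$, $\beta=\beta_\ell$ and $M=\max_kc_kp_k(j)$. We estimate $Z_\ell$.

*Step 2: the sets $I_k$.* The sum $\sum_{i\in I_k}x_k(i)^\beta$ is at most $W_\ell p_k(j)^\beta$ by (2). The block $B_{\ell,k}$ alone supplies at least half of that amount. By (4),
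$$\frac{W_\ell\,(c_kp_k(j))^\beta}{2D}\le\sum_{i\in I_k}q(i)^\beta\le D\,W_\ell\,(c_kp_k(j))^\beta.\tag{5}$$

*Step 3: the remaining tokens.* For $k\le K$, let $S_k$ consist of layer $k$ and the original tokens. These sets cover all tokens outside $I_1\cup\dots\cup I_K$, and $|S_k|\le LN_k$. Since $Z_k=N_k(s_kc_k)^{\beta_k}$, Hölder's inequality and (1) give
$$\sum_{i\in S_k}q(i)^\beta\le(LN_k)^{1-\beta/\beta_k}Z_k^{\beta/\beta_k}\le LN_k(s_kc_k)^\beta\le\frac{2L}{R^2}W_\ell c_k^\beta\le W_\ell M^\beta.\tag{6}$$
The last inequality uses $p_k(j)\ge1/R$ and $R\ge2L$.

*Step 4: the original token.* From (5) and (6),
$$\frac{M^\beta}{2D}\le\frac{Z_\ell}{W_\ell}\le2KD\,M^\beta.$$
Token $j$ has row $y_\ell$, so (3) applies with $r=1$. Therefore
$$|\log(q(j)/M)|\le\beta^{-1}\log(2KD^2)\le\tau^L\log(2KD^2).$$
By admissibility, $q(j)$ is within a factor 2 of $G(P)(j)$. The coefficients $c_k$ do not depend on $j$, so the bound follows. ∎

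### C. Exact Representation and the Polynomial Gap

**Theorem IV.3 (Max-Pool Characterization).** Let $G$ satisfy T and C.

(a) $G$ satisfies U if and only if it is a max-pool.

(b) If $G$ satisfies Assumption P and is not a max-pool, then there is $\kappa>0$ such that $D(V)\ge V^\kappa$ for all sufficiently large $V$.

*Proof.* If $\Delta(P)=0$, a minimizing sequence of coefficients is bounded, and any limit point $c\ge0$ gives $G(P)=\max_kc_kp_k$. Also, T implies
$$\Delta(P^{[\lambda]})=\lambda\,\Delta(P)\qquad(\lambda\in\tau^{\mathbb Z}),\tag{7}$$
because powers commute with maxima and the normalizing constants can be absorbed into the coefficients.

(a) Max-pools satisfy U by Lemma III.1. Conversely, assume U and apply Proposition IV.2 to $P^{[\lambda]}$ with any admissible $\delta$. This yields
$$\lambda\,\Delta(P)\le\log2+\tau^L\log\big(2K(D^*)^2\big).$$
The right side does not depend on $\lambda$. Letting $\lambda\to\infty$ gives $\Delta(P)=0$.

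(b) Choose $P$ with $\Delta(P)>0$. For $\lambda\ge1$ we have $\mu(P^{[\lambda]})\ge\mu(P)^\lambda$. With the admissible choice $\delta=\mu(P^{[\lambda]})^\alpha$, the construction for $P^{[\lambda]}$ therefore has $R^{A+1}\le e^{b\lambda}$, where $b>0$ does not depend on $\lambda$.

For large $V$, take the largest $\lambda\in\tau^{\mathbb Z}$ with $e^{b\lambda}\le V$. Then $\lambda\ge(\log V)/(b\tau)$, and Proposition IV.2 with (7) gives
$$\log D(V)\ge\frac{\Delta(P)}{2b\tau^{L+1}}\log V-O(1).\qquad∎$$

**Corollary IV.4 (Automatic Attenuation).** Under T, C and U, every token satisfies $G(P)(i)\le\max_kp_k(i)$.

*Proof.* Combine Theorem IV.3(a) with Lemma III.1. ∎

Thus a bound with an arbitrary constant, imposed only at unanimous tokens, implies an upper bound with constant one at all tokens.

## V. Width, Dictatorship, and Sensitivity

The coefficients of a max-pool may vary with the profile. The next lemma controls them on a useful class of inputs.

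**Lemma V.1 (High-Temperature Limit).** Let $G$ be a max-pool satisfying T and C, with width $m$ at a profile $P$ on $\mathcal V$. Let $Y=(y_k(i))$ be a positive array on a larger vocabulary, with all entries equal to 1 on $\mathcal V$ and less than 1 elsewhere. Then
$$G(Y)\propto\max_k\gamma_ky_k$$
for some $\gamma\in[0,1]^K$ having at least $m$ entries equal to 1.

*Proof.* Let $X_\beta$ equal $P$ on $\mathcal V$ and the entrywise power $Y^{1/\beta}$ elsewhere. As $\beta\to0$ in $\tau^{\mathbb Z}$, we have $X_\beta\to P$ and $(X_\beta)^\beta\to Y$.

Write $G(X_\beta)=\max_kc_k(\beta)x_{\beta,k}$. Each $x_{\beta,k}$ has sum at least 1, so $c_k(\beta)\le1$. Pass to a subsequence along which $c_k(\beta)\to c_k^*$ and $c_k(\beta)^\beta\to\gamma_k$ for every $k$.

By C, $G(P)=\max_kc_k^*p_k$. At least $m$ of the $c_k^*$ are therefore positive, and for these $\gamma_k=1$. By T, $G((X_\beta)^\beta)$ is proportional to $\max_kc_k(\beta)^\beta x_{\beta,k}^\beta$. Applying C again gives the claim. ∎

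We use the following arrays $Y(a,\varepsilon,N)$, where $a\in(0,1)^K$ and $0<\varepsilon<1$. All entries are 1 on the $n$ tokens of $\mathcal V$. There are $K$ further groups of $N$ tokens each. Teacher $k$ has entry $a_k$ on group $k$ and $\varepsilon a_k$ on the other groups.

**Theorem V.2 (Integrality).** Under T, C and U, the distortion $D^*$ equals the width of $G$. Its possible values are exactly $1,2,\dots,K$.

*Proof.* By Theorem IV.3, $G$ is a max-pool. Let $m$ be its width. Lemma III.1 gives $D^*\le m$.

Apply Lemma V.1 at a profile of width $m$, using $Y(a,\varepsilon,N)$ with every $a_k=\frac12$. Each $j\in\mathcal V$ is unanimous, and its common probability $t$ and its output satisfy
$$t=\frac1{n+N(1+(K-1)\varepsilon)/2},\qquad G(Y)(j)\le\frac1{n+mN/2}.$$
Letting $N\to\infty$ and then $\varepsilon\to0$ gives $D^*\ge m$. Theorem III.2 realizes every width. ∎

**Theorem V.3 (Dictatorship).** An operator satisfying T and C with $D^*<2$ is a dictatorship. The constant 2 is optimal.

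*Proof.* By Theorem V.2 the width is 1, so $G(P)\in\{p_1,\dots,p_K\}$ for every $P$.

Fix $\mathcal V$ with $|\mathcal V|\ge3$. The profiles with pairwise distinct teachers are obtained from a relatively open convex set by removing finitely many affine subspaces of codimension at least 2. They form a dense connected set. The relatively closed sets $\{P:G(P)=p_k\}$ partition it, so one of them is the whole set. By continuity, $G(P)=p_{d(\mathcal V)}$ for all profiles on $\mathcal V$.

By C, the same formula holds on every smaller vocabulary contained in $\mathcal V$. Any two vocabularies lie in a common one, so $d$ does not depend on $\mathcal V$. The peak pool of two teachers has $D^*=2$, which proves optimality. ∎

**Theorem V.4 (Sensitivity).** If $G$ satisfies T, C and U and is not a dictatorship, then there is $\kappa>0$ such that $\Lambda(V)\ge\kappa V$ for all sufficiently large $V$. The order $V$ is optimal.

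*Proof.* By Theorems V.2 and V.3, $G$ has width at least 2 at some profile. Let its vocabulary $\mathcal V$ have $n$ tokens. Fix $N\ge n$ and $\varepsilon=2^{-K^3}$. For $r=1,\dots,K^2$, let $Y_r=Y(a,\varepsilon,N)$ with $a_k=2^{-rk}\ge\varepsilon$.

The conditional laws of each teacher on $\mathcal V$ and outside $\mathcal V$ do not depend on $r$, and its mass on $\mathcal V$ is at most $n/(\varepsilon N)$. After normalization, any two of these profiles are therefore within distance $2Kn/(\varepsilon N)$.

By Lemma V.1 and the pigeonhole principle, there are $r<r'$ and $k>k'$ such that $\gamma_k=\gamma_{k'}=1$ for both $Y_r$ and $Y_{r'}$. In each of these arrays, the maximum in that lemma equals $a_k$ on group $k$ and $a_{k'}$ on group $k'$, and its sum over all tokens is at most $2KN$.

Let $Q$ and $Q'$ list the masses of the groups under $G(Y_r)$ and $G(Y_{r'})$. Then $Q_k,Q_{k'},Q'_k,Q'_{k'}\ge\varepsilon/(2K)$, and
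$$\frac{Q'_k}{Q_k}\cdot\frac{Q_{k'}}{Q'_{k'}}=2^{-(r'-r)(k-k')}\le\frac12.$$
One of the two factors is at most $3/4$, so $\|G(Y_r)-G(Y_{r'})\|_1\ge\varepsilon/(8K)$. Hence
$$\Lambda(n+KN)\ge\frac{\varepsilon^2N}{16K^2n}.$$
Since $\Lambda$ is nondecreasing, the lower bound follows. Theorem III.2 gives the matching upper bound. ∎

## VI. Design Principles

First, *a stored target that serves all temperatures has an exact cost*. Under continuity, using more than one teacher entails worst-case distortion at least 2. Allowing all weightings of $K<V$ teachers entails active distortion at least $K$.

Second, *the cost can be paid without amplifying any token*. The family in Theorem III.4 attains the least distortion and never exceeds the largest active teacher probability.

Third, *weight-monotone aggregation requires an order of operations*. With three or more tokens, a pipeline that satisfies the axioms of [1] must specify whether it tempers before or after merging.

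## VII. Theoretical Landscape: Sharpness and Scope

The exponent in Theorem IV.3(b) cannot be chosen independently of the operator.

**Proposition VII.1 (Arbitrarily Small Exponents).** For each $\eta>0$ there is an operator that satisfies T, C and Assumption P, is not a max-pool, and has $D(V)\le KV^\eta$.

*Proof.* Put $b=\max_k\hat p_k$ and $a=\min_k\hat p_k$. Let $G^\eta(P)$ be the normalization of
$$f=b\,\max(b,a/b)^\eta.$$
Tempering raises $f$ to the corresponding power, which gives T. The value $f(i)$ extends continuously to all $(\hat p_k(i))_k\in[0,1]^K$ and is bounded by $\sum_k\hat p_k(i)$. Convergence of the $\hat p_k$ in $\ell^1$ therefore implies convergence of $f$, which gives C.

An extension with $\delta\le\mu(P)/(2K)$ leaves $f$ unchanged on the original tokens. It adds at most 1 to a normalizing sum that is at least 1. Such a $\delta$ is admissible, and Assumption P follows because $\mu(P)\le\frac12$.

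Next, $b^{1+\eta}\le f\le b$ and $\sum b\ge1$, so convexity gives $V^{-\eta}\sum b\le\sum f\le\sum b$. At a unanimous token, $a/b\ge1/V$, and hence $V^{-\eta}b\le f\le b$. There $G^\eta$ is within a factor $V^\eta$ of the peak pool, which gives $D(V)\le KV^\eta$.

Finally, take $p_1\propto(1,\frac12,\frac14)$ and all other teachers proportional to $(1,\frac1{16},\frac1{32})$. Every max-pool gives the last two tokens the ratio 2, whereas $G^\eta$ gives them the ratio $2^{1+\eta}$. ∎

None of the three axioms can be dropped. The linear pool satisfies C and U, and the geometric pool satisfies T and C. Using $G^\eta$ on at most three tokens and the peak pool otherwise gives an operator that satisfies T and U and is continuous on each vocabulary separately, yet is not a max-pool.

*Scope note.* Sections IV and V concern rules defined on all vocabulary sizes. Their proofs use very large vocabularies and give no useful numerical bound at the size of a present-day tokenizer. Theorems III.3 and III.4 hold at every fixed size.

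## VIII. Comparison to the Classical Pools

Table I summarizes the results. The weighted pools are taken with at least two positive weights.

**Table I. Properties of four aggregation operators**

| Property | Linear pool | Geometric pool | Peak pool | Dictatorship |
|---|---|---|---|---|
| Commutes with temperature | No | Yes | Yes | Yes |
| Distortion $D^*$ | $1$ | $\infty$ | $K$ | $1$ |
| Never exceeds $\max_kp_k$ | Yes | No | Yes | Yes |
| Uses several teachers | Yes | Yes | Yes | No |

## IX. Conclusion

Among continuous operators that commute with temperature, bounded distortion of unanimous probabilities characterizes max-pools. The distortion counts the teachers needed in the maximum, so exact respect for agreement leaves only dictatorships. Under polynomial continuity, the distortion is either bounded, with an integer supremum at most $K$, or grows at least as a power of the vocabulary size.
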